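# A proximal gradient algorithm with a residual-based explicit stepsize for mixed variational inequality problems without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai proved that a proximal gradient algorithm with an explicit stepsize (NPROX) converges weakly for monotone mixed variational inequality problems with a globally Lipschitz operator. We keep its iteration and replace the stepsize by a closed formula built from a residual vector. Each iteration still uses one operator value and one proximal step, with no line-search or restart. For solvable problems in real Hilbert spaces, we prove weak convergence whenever the operator is monotone and uniformly continuous on bounded sets. For convex composite minimization, a continuous gradient is enough. Under an error bound of any order $q>0$ and a continuity condition of the same order, the convergence is R-linear. The change of stepsize is needed: for every concave modulus of continuity weaker than the Lipschitz one and all parameter values, each of NPROX, aGRAAL and the recent AE-GRAAL converges to a non-solution on some strongly monotone problem on the real line.

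*Keywords:* proximal gradient method, mixed variational inequality, explicit stepsize, non-Lipschitz operator, linear convergence

*2010 MSC:* 49J40, 47H05, 65K15

## 1. Introduction

Mixed variational inequality problems (MVIP) give a common form to composite minimization, saddle point and complementarity problems. Let $\mathcal H$ be a real Hilbert space, let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $A:\operatorname{dom}g\to\mathcal H$. The task is to find $x^*\in\operatorname{dom}g$ with

$$\langle Ax^*,y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in\operatorname{dom}g. \tag{1.1}$$

We write $\mathrm{Sol}(g,A)$ for the set of such points.

When $A$ is monotone but not Lipschitz continuous, the usual remedy is a line-search, as in Tseng [14]. Recent examples are the forward-reflected-backward method of Muñoz García and Roldán [7] and the restarted extragradient method of Sun, Zhang and Zhao [13]. Zhang and Liu [15] study adaptive stepsizes under uniform continuity for a forward-backward-forward scheme. All these methods may evaluate $A$ more than once per iteration.

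A cheaper scheme is the iteration of Malitsky [6],

$$y^k=\frac{(\rho-1)x^k+y^{k-1}}{\rho},\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k), \tag{1.2}$$

where $\lambda_k$ is computed from the quotient $L_k=\|Ax^k-Ax^{k-1}\|/\|x^k-x^{k-1}\|$. His rule, aGRAAL, converges in finite dimensions for locally Lipschitz $A$. Hoai [4] proposed the rule NPROX, whose stepsizes eventually increase. For globally Lipschitz $A$ in Hilbert spaces, she proved weak convergence [4, Theorem 3.3], and R-linear convergence under strong monotonicity [4, Theorem 3.5].

The closest later work is that of Soe, Tam and Vetrivel [11]. Their rule, AE-GRAAL, allows every $\rho\in(1,3)$ and needs no upper bound on the stepsizes. It converges in finite dimensions for locally Lipschitz $A$, and linearly under an error bound. Ou, Themelis and Latafat [9] prove convergence of an explicit forward-reflected-backward rule under the same continuity assumption. For convex minimization, Oikonomidis et al. [8] handle locally Hölder gradients without a line-search.

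In this paper we give an explicit stepsize for (1.2) that does not use $L_k$. For solvable monotone problems in an arbitrary Hilbert space and any $\rho\in(1,3)$, we prove the following.

- The iterates converge weakly to a solution if $A$ is uniformly continuous on bounded sets (Theorem 3.5). In finite dimensions this covers every monotone operator that is continuous on the closure of $\operatorname{dom}g$.
- If $A$ is monotone and merely continuous on $\mathcal H$, then either the iterates converge strongly or their weighted averages converge weakly to a solution. The iterates themselves converge weakly if $A$ is a gradient, and strongly if $A$ is strongly monotone (Theorem 3.7).
- The convergence is R-linear if an error bound and a continuity estimate hold with the same order $q>0$ (Theorem 3.8). The setting of [4, Theorem 3.5] is a special case of $q=1$.

To our knowledge, no earlier method with one evaluation of $A$ and one proximal step per iteration, and a closed-form stepsize, is known to converge under the assumptions of Theorem 3.5. A finer analysis of NPROX, aGRAAL or AE-GRAAL cannot give this result: Theorem 4.1 shows that all three can fail for Hölder operators of any exponent below one.

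Section 2 recalls standard facts. Section 3 presents the algorithm and its convergence. Section 4 compares it with the earlier rules through examples, and Section 5 concludes.

## 2. Preliminaries

We use $\to$ for strong and $\rightharpoonup$ for weak convergence. A point $x$ solves (1.1) exactly when $0\in Ax+\partial g(x)$.

**Lemma 2.1** ([1]). *Let $g$ be proper, convex and lower semicontinuous, and let $\lambda>0$. Then $p=\operatorname{prox}_{\lambda g}(x)$ if and only if $(x-p)/\lambda\in\partial g(p)$. The map $\operatorname{prox}_{\lambda g}$ is nonexpansive and the graph of $\partial g$ is closed. The function $g$ is weakly lower semicontinuous and bounded below on bounded sets.*

**Lemma 2.2** (Minty's lemma; see [3]). *Let $A$ be monotone and continuous on $\operatorname{dom}g$. Then $\bar x\in\mathcal H$ solves (1.1) if and only if*

$$\langle Ay,\bar x-y\rangle+g(\bar x)-g(y)\le0,\quad\forall y\in\operatorname{dom}g.$$

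**Lemma 2.3** (Opial's lemma [1] and its ergodic form [10]). *Let $\emptyset\ne S\subset\mathcal H$ and suppose that $\lim_k\|x^k-z\|$ exists for every $z\in S$. Let either $w^k=x^k$, or $w^k=\sum_{i=1}^k\lambda_ix^i/\sum_{i=1}^k\lambda_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=\infty$. If all weak cluster points of $\{w^k\}$ lie in $S$, then $\{w^k\}$ converges weakly to a point of $S$.*

We also use the fact that a uniformly continuous map on a bounded convex set is bounded. Indeed, any two points of the set are joined by a fixed number of short segments.

## 3. A residual-based explicit stepsize for solving MVIP

We work with the following conditions.

**(A1)** $S:=\mathrm{Sol}(g,A)\neq\emptyset$.

**(A2)** $A:\operatorname{dom}g\to\mathcal H$ is monotone, and uniformly continuous on bounded subsets of $\operatorname{dom}g$.

**(A3)** $g$ is proper, convex and lower semicontinuous.

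---

**Algorithm 3.1**

**Step 0 (Initialization).** Take $\rho\in(1,3)$ and $a,b>0$ with

$$a>\rho(\rho-2),\qquad a+b<\rho, \tag{3.1}$$

for instance $\rho=3/2$ and $a=b=1/2$. Take $\lambda_0>0$ and $x^0=y^0\in\operatorname{dom}g$. Set $p^0=0$, $x^1=\operatorname{prox}_{\lambda_0g}(y^0-\lambda_0Ax^0)$ and $k=1$.

**Step 1.** Compute

$$y^k=\frac{(\rho-1)x^k+y^{k-1}}{\rho},\qquad p^k=y^k-x^k,\qquad v^k=\frac{\rho\,p^k}{\lambda_{k-1}}+Ax^k-Ax^{k-1}.$$

If $v^k=0$, stop.

**Step 2.** Compute

$$\lambda_k=\frac{\langle v^k,p^k\rangle+\sqrt{\langle v^k,p^k\rangle^2+\|v^k\|^2\big(a\|p^k\|^2+b\|p^{k-1}\|^2\big)}}{\|v^k\|^2}, \tag{3.2}$$

$$x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k).$$

Increase $k$ by one and go to Step 1.

---

The definitions and Lemma 2.1 give, for $k\ge1$,

$$y^{k-1}-x^k=\rho p^k,\qquad x^k-x^{k-1}=p^{k-1}-\rho p^k,\qquad v^k\in Ax^k+\partial g(x^k). \tag{3.3}$$

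So the algorithm can stop only at a solution. All statements below concern the case in which it does not stop.

By (3.1), $\sqrt{1+a}>\max\{1,\rho-1\}$. Hence we can fix $\gamma>1$ with $\rho\gamma-1<\sqrt{1+a}$. Put

$$\sigma=1-\frac{\max\{1,\rho\gamma-1\}}{\sqrt{1+a}}\in(0,1),\qquad K=\Big(\frac{\rho^2}{1+a}+\frac1b\Big)^{1/2},$$

$$R_k=\big((1+a)\|p^k\|^2+b\|p^{k-1}\|^2\big)^{1/2},\qquad J=\{k\ge1:\lambda_k<\gamma\lambda_{k-1}\}.$$

The next lemma contains the key property of (3.2). At every iteration, either the stepsize grows by the factor $\gamma$, or the residual is controlled by the last increment of $A$.

**Lemma 3.2.** *For every $k\ge1$ we have $\lambda_k>0$ and $R_k>0$, and:*

(i) *$\|\lambda_kv^k-p^k\|=R_k$, $\ \lambda_k\|v^k\|\le2R_k$ and $\|x^k-x^{k-1}\|\le KR_k$;*

(ii) *if $k\in J$, then*

$$\lambda_k\|Ax^k-Ax^{k-1}\|\ge\sigma R_k\qquad\text{and}\qquad\|v^k\|\le\frac2\sigma\|Ax^k-Ax^{k-1}\|.$$

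*Proof.* If $p^k=p^{k-1}=0$, then $x^k=x^{k-1}$ by (3.3), so $v^k=0$, which is excluded. Thus $R_k>0$, and $\lambda_k$ is the positive root of

$$\|v^k\|^2\lambda^2-2\langle v^k,p^k\rangle\lambda=a\|p^k\|^2+b\|p^{k-1}\|^2. \tag{3.4}$$

(i) Adding $\|p^k\|^2$ to both sides of (3.4) gives the equality. The second claim follows because $\|p^k\|\le R_k$. The third follows from (3.3) and the Cauchy–Schwarz inequality.

(ii) Let $t=\lambda_k/\lambda_{k-1}\in(0,\gamma)$. Then

$$\lambda_kv^k-p^k=(\rho t-1)p^k+\lambda_k(Ax^k-Ax^{k-1}).$$

Here $|\rho t-1|\le\max\{1,\rho\gamma-1\}$ and $\|p^k\|\le R_k/\sqrt{1+a}$. Therefore

$$R_k\le(1-\sigma)R_k+\lambda_k\|Ax^k-Ax^{k-1}\|,$$

which is the first inequality. Combining it with $\lambda_k\|v^k\|\le2R_k$ gives the second. □

**Remark 3.3.** The vector $v^k$ is the residual used in [12, 14]. If we formally set $a=b=0$, then (3.2) becomes $2\max\{0,\langle v^k,y^k-x^k\rangle\}/\|v^k\|^2$. This is twice the coefficient in the hyperplane projection step of Solodov and Svaiter [12]. Li [5] uses such a coefficient for one of the two steps of a single-call extragradient method. In (3.2), the terms with $a$ and $b$ keep the stepsize positive even when the hyperplane does not separate $y^k$ from $S$.

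For $z\in\operatorname{dom}g$ and $k\ge1$, define

$$\Psi_k(z)=\langle Ax^k,x^k-z\rangle+g(x^k)-g(z),$$

$$E_k(z)=\frac{\rho}{\rho-1}\|y^k-z\|^2+\rho\|p^k\|^2+\frac{\rho-a+b}2\|p^{k-1}\|^2.$$

Since $\|y^k-x^k\|\le R_k$, there is $C\ge1$, depending only on $\rho,a,b$, such that

$$C^{-1}\big(\|x^k-z\|+R_k\big)\le\sqrt{E_k(z)}\le C\big(\|x^k-z\|+R_k\big). \tag{3.5}$$

The following estimate needs no continuity of $A$. Its first step is that of [6]. Keeping $\|p^k\|^2$ in the energy in order to reach all $\rho<3$ is an idea of [11].

**Lemma 3.4.** *Assume (A3) and put $\kappa=(\rho-a-b)/(2\max\{1+a,b\})$.*

(i) *For all $z\in\operatorname{dom}g$ and $k\ge j\ge1$,*

$$E_{k+1}(z)+2\lambda_k\Psi_k(z)+\kappa R_k^2\le E_k(z), \tag{3.6}$$

$$\|x^k-x^j\|^2\le C^4R_j^2-2C^2\sum_{i=j}^{k-1}\lambda_i\Psi_i(x^j). \tag{3.7}$$

(ii) *If (A1) holds and $A$ is monotone, then $\{x^k\}$ is bounded and $\sum_kR_k^2<\infty$. Moreover, for every $z\in S$ we have $\Psi_k(z)\ge0$ and $\sum_k\lambda_k\Psi_k(z)<\infty$, and $\lim_k\|x^k-z\|$ exists.*

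*Proof.* (i) Let $u=y^k-x^{k+1}=\rho p^{k+1}$. Since $u/\lambda_k-Ax^k\in\partial g(x^{k+1})$ and $v^k-Ax^k\in\partial g(x^k)$,

$$\begin{aligned}
g(x^{k+1})-g(z)&\le\langle u/\lambda_k-Ax^k,\,x^{k+1}-z\rangle,\\
g(x^k)-g(x^{k+1})&\le\langle v^k-Ax^k,\,x^k-x^{k+1}\rangle.
\end{aligned}$$

Adding these and using $x^k-x^{k+1}=u-p^k$, we get

$$\lambda_k\Psi_k(z)\le\langle u,x^{k+1}-z\rangle+\lambda_k\langle v^k,u-p^k\rangle. \tag{3.8}$$

From $y^{k+1}=y^k-\frac{\rho-1}\rho u$ and $y^k=x^{k+1}+u$ we obtain

$$2\langle u,x^{k+1}-z\rangle=\frac\rho{\rho-1}\big(\|y^k-z\|^2-\|y^{k+1}-z\|^2\big)-\Big(1+\frac1\rho\Big)\|u\|^2.$$

By Young's inequality and (3.4),

$$2\lambda_k\langle v^k,u-p^k\rangle\le\|u\|^2+\lambda_k^2\|v^k\|^2-2\lambda_k\langle v^k,p^k\rangle=\|u\|^2+a\|p^k\|^2+b\|p^{k-1}\|^2.$$

Substituting both into (3.8) gives

$$\frac\rho{\rho-1}\|y^{k+1}-z\|^2+\rho\|p^{k+1}\|^2+2\lambda_k\Psi_k(z)\le\frac\rho{\rho-1}\|y^k-z\|^2+a\|p^k\|^2+b\|p^{k-1}\|^2.$$

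Add $\frac{\rho-a+b}2\|p^k\|^2$ to both sides. The right-hand side becomes

$$E_k(z)-\frac{\rho-a-b}2\big(\|p^k\|^2+\|p^{k-1}\|^2\big),$$

and (3.6) follows. For (3.7), sum (3.6) with $z=x^j$ over the indices $j,\dots,k-1$, and apply (3.5) at both ends.

(ii) For $z\in S$, monotonicity gives $\Psi_k(z)\ge\langle Az,x^k-z\rangle+g(x^k)-g(z)\ge0$. By (3.6), $E_k(z)$ decreases to a limit and both series converge. In particular $p^k\to0$, so $\|y^k-z\|$ and $\|x^k-z\|$ converge. □

We now prove the main result. The stepsizes need not be bounded away from zero, so $R_k\to0$ does not directly give $v^k\to0$. We show instead that every late iterate is close to an iterate with a small residual.

**Theorem 3.5.** *Under (A1)–(A3), the sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a solution of (1.1), and*

$$\|x^k-\operatorname{prox}_g(x^k-Ax^k)\|\to0. \tag{3.9}$$

*Proof.* By Lemmas 3.4 and 3.2(i), $\{x^k\}$ is bounded, $R_k\to0$ and $\|x^k-x^{k-1}\|\to0$. By (A2), $\{Ax^k\}$ is bounded and $\|Ax^k-Ax^{k-1}\|\to0$. Lemma 3.2(ii) shows that $\{v^j\}_{j\in J}$ is bounded, and that it tends to zero if $J$ is infinite. Since $v^j-Ax^j\in\partial g(x^j)$, there is $M>0$ such that

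$$\Psi_i(x^j)\ge\langle Ax^i-Ax^j+v^j,\,x^i-x^j\rangle\ge-M,\qquad i\ge1,\ j\in J. \tag{3.10}$$

We claim that for all large $k$ there is an index $j(k)\le k$ such that

$$v^{j(k)}\to0\qquad\text{and}\qquad\|x^k-x^{j(k)}\|\to0. \tag{3.11}$$

If $J$ is finite, then $\lambda_k\to\infty$, so $\|v^k\|\le2R_k/\lambda_k\to0$ and we take $j(k)=k$. Suppose that $J$ is infinite, and let $k\ge\min J$. There are two cases.

*Case 1: $\lambda_k\ge\sqrt{R_k}$.* Take $j(k)=k$. Then $\|v^{j(k)}\|\le2\sqrt{R_k}$.

*Case 2: $\lambda_k<\sqrt{R_k}$.* Take $j=j(k)=\max\{i\in J:i\le k\}$. This maximum tends to infinity with $k$. None of $j+1,\dots,k$ lies in $J$, so $\lambda_i\le\gamma^{i-k}\lambda_k$ for $j\le i\le k$. Hence

$$\sum_{i=j}^{k-1}\lambda_i\le\frac{\sqrt{R_k}}{\gamma-1}.$$

By (3.7) and (3.10),

$$\|x^k-x^j\|^2\le C^4R_j^2+\frac{2C^2M}{\gamma-1}\sqrt{R_k}.$$

Since $R_k\to0$ and $v^j\to0$ along $J$, the two cases together prove (3.11).

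Write $j=j(k)$. By Lemma 2.1, $x^j=\operatorname{prox}_g(x^j-Ax^j+v^j)$. Nonexpansiveness gives

$$\|x^k-\operatorname{prox}_g(x^k-Ax^k)\|\le2\|x^k-x^j\|+\|Ax^k-Ax^j\|+\|v^j\|.$$

The right-hand side tends to zero by (3.11) and (A2). This proves (3.9).

Finally, let $x^{k_l}\rightharpoonup\bar x$. By (3.11), also $x^{j(k_l)}\rightharpoonup\bar x$. For $y\in\operatorname{dom}g$, monotonicity and (3.3) yield

$$\langle Ay,x^j-y\rangle+g(x^j)-g(y)\le\Psi_j(y)\le\langle v^j,x^j-y\rangle.$$

Take $j=j(k_l)$ and let $l\to\infty$. Weak lower semicontinuity of $g$ gives $\langle Ay,\bar x-y\rangle+g(\bar x)-g(y)\le0$, so $\bar x\in S$ by Lemma 2.2. Lemmas 3.4(ii) and 2.3 complete the proof. □

**Remark 3.6.** (i) In the proof of boundedness and of (3.9), monotonicity and (A1) served only to give $\Psi_k(z)\ge0$ for one point $z$. These two conclusions therefore hold for nonmonotone $A$ that is uniformly continuous on bounded sets, provided some $z\in\operatorname{dom}g$ satisfies $\langle Ax,x-z\rangle+g(x)-g(z)\ge0$ for all $x\in\operatorname{dom}g$.

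(ii) No stepsize rule allows $\rho\ge3$ in Theorem 3.5. For constant stepsizes this is [11, Example 2.5], and the same operator works in general. Let $g=0$, let $A$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $x^0=y^0\ne0$. Then $\rho p^{k+1}=\lambda_kAx^k$ is orthogonal to $x^k$, so

$$\frac{\|y^{k+1}\|^2-\|y^k\|^2}{\rho-1}=(\rho-1)\|p^{k+1}\|^2-2\langle p^{k+1},p^k\rangle\ge(\rho-2)\|p^{k+1}\|^2-\|p^k\|^2.$$

For $\rho\ge3$, summation gives $\|y^k\|\ge\|y^0\|$. Thus $x^k$ cannot tend to the unique solution $0$, since that would force $y^k\to0$.

For operators defined on the whole space, much remains true without uniform continuity.

**Theorem 3.7.** *Assume (A1) and (A3), and let $A:\mathcal H\to\mathcal H$ be monotone and continuous. Then Algorithm 3.1 has the following properties.*

(i) *If $\sum_k\lambda_k<\infty$, then $\{x^k\}$ converges strongly to a solution.*

(ii) *If $\sum_k\lambda_k=\infty$, then $w^k=\sum_{i=1}^k\lambda_ix^i/\sum_{i=1}^k\lambda_i$ converges weakly to a solution.*

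(iii) *If $A=\nabla f$ for a convex function $f$, then $\{x^k\}$ converges weakly to a minimizer of $f+g$.*

(iv) *If $A$ is strongly monotone, then $\{x^k\}$ converges strongly to the solution.*

*Proof.* Lemmas 3.2 and 3.4 apply, since they use no continuity. Fix $z\in S$ and let $D$ be the diameter of $\{x^k\}$.

(i) By continuity, $A$ is bounded on a closed ball with center $z$ and some radius $r>0$. Choose $u^k$ in this ball with $\langle Ax^k,u^k-z\rangle=r\|Ax^k\|$. Monotonicity at $x^k$ and $u^k$ gives

$$r\|Ax^k\|\le\langle Ax^k,x^k-z\rangle-\langle Au^k,x^k-u^k\rangle\le\Psi_k(z)+M'$$

for a constant $M'$, because $\{x^k\}$ is bounded and $\{g(x^k)\}$ is bounded below. Hence $\sum_k\lambda_k\|Ax^k\|<\infty$.

Given $n\ge1$, choose $j\ge n$ with $g(x^j)\le1+\inf_{i\ge n}g(x^i)$. Then $\Psi_i(x^j)\ge-D\|Ax^i\|-1$ for $i\ge j$. By (3.7),

$$\sup_{k\ge j}\|x^k-x^j\|^2\le C^4R_j^2+2C^2\sum_{i\ge n}\lambda_i\big(D\|Ax^i\|+1\big).$$

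The right-hand side tends to zero as $n\to\infty$. So $\{x^k\}$ is a Cauchy sequence, with some limit $\bar x$.

Since $\lambda_k\to0$, the set $J$ is infinite. Lemma 3.2(ii) and continuity at $\bar x$ give $v^j\to0$ along $J$. Closedness of the graph of $\partial g$ then gives $-A\bar x\in\partial g(\bar x)$.

(ii) For $y\in\operatorname{dom}g$, summing (3.6) and using monotonicity and convexity gives

$$\langle Ay,w^k-y\rangle+g(w^k)-g(y)\le\frac{E_1(y)}{2\sum_{i=1}^k\lambda_i}\to0.$$

By Lemma 2.2, every weak cluster point of $\{w^k\}$ lies in $S$. Now apply Lemma 2.3.

(iii) By (i), we may assume $\sum_k\lambda_k=\infty$. Let $F=f+g$, so that $S=\operatorname{argmin}F$. Convexity gives $\Psi_i(y)\ge F(x^i)-F(y)$ for $y\in\operatorname{dom}g$. In particular, $\sum_k\lambda_k(F(x^k)-F(z))<\infty$.

Fix $\varepsilon>0$. Then $x^j$ lies in the weakly closed set $Q=\{x:F(x)\le F(z)+\varepsilon\}$ for infinitely many $j$. For large $k$, let $j$ be the last such index with $j\le k$. For $j\le i<k$ we have $\Psi_i(x^j)\ge F(x^i)-F(x^j)\ge0$. So (3.7) gives $\|x^k-x^j\|\le C^2R_j$, which tends to zero as $k\to\infty$. Hence all weak cluster points of $\{x^k\}$ lie in $Q$. As $\varepsilon$ is arbitrary, they lie in $S$, and Lemma 2.3 applies.

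(iv) Again assume $\sum_k\lambda_k=\infty$. If $\mu$ is the modulus of strong monotonicity, then $\Psi_k(z)\ge\mu\|x^k-z\|^2$. Hence $\sum_k\lambda_k\|x^k-z\|^2<\infty$, and the limit of $\|x^k-z\|$ must be zero. □

We turn to the rate of convergence. Write $d(x)=\operatorname{dist}(x,S)$ and consider the following condition.

**(A4)** There are $q>0$ and $\nu\in(0,1]$ with this property: for every bounded $X\subset\operatorname{dom}g$ there are $\mu,L>0$ such that

$$\|v\|\ge\mu\,d(x)^q\qquad\text{for } x\in X,\ v\in Ax+\partial g(x), \tag{3.12}$$

$$\|Ax-Ax'\|\le L\|x-x'\|^\nu\big(d(x)+\|x-x'\|\big)^{q-\nu}\qquad\text{for distinct } x,x'\in X. \tag{3.13}$$

For $q=\nu=1$, this is a linear error bound together with Lipschitz continuity on bounded sets. It holds under the hypotheses of [4, Theorem 3.5], because strong monotonicity with modulus $\mu$ gives $\langle v,x-x^*\rangle\ge\mu\|x-x^*\|^2$. The case $q=\nu<1$ admits Hölder operators, and $q>1$ admits degenerate solutions. For smooth minimization with fourth-order growth, Davis, Drusvyatskiy and Jiang [2] obtain a nearly linear rate using Polyak steps. Algorithm 3.1 uses none of the constants in (A4).

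**Theorem 3.8.** *Under (A1)–(A4), the sequence $\{x^k\}$ of Algorithm 3.1 converges R-linearly to some $x^*\in S$. That is, there are $D>0$ and $\delta\in(0,1)$ with $\|x^k-x^*\|\le D\delta^k$ for all $k$.*

*Proof.* Take $\mu,L$ for the bounded set $X=\{x^k:k\ge0\}$. Put $d_k=d(x^k)$ and $e_k=\inf_{z\in S}\sqrt{E_k(z)}$. By (3.5) and (3.6),

$$C^{-1}(d_k+R_k)\le e_k\le C(d_k+R_k),\qquad e_{k+1}^2\le e_k^2-\kappa R_k^2. \tag{3.14}$$

In particular, $\{e_k\}$ is positive and decreasing.

*Claim 1. There is $c_1>0$ such that $\lambda_ke_k^{q-1}\ge c_1$ for all $k\in J$.*

Let $k\in J$, $h=\|x^k-x^{k-1}\|$ and $t=d_k+h$. By Lemma 3.2(ii), $h>0$. The same lemma, (3.12) and (3.13) give

$$\mu(1-h/t)^q\le\frac{2L}\sigma(h/t)^\nu.$$

This forces $h/t\ge\theta$ for some $\theta>0$ independent of $k$. Thus $d_k\le t\le KR_k/\theta$. By (3.14), the ratio $R_k/e_k$ lies between two positive constants. Also $\|Ax^k-Ax^{k-1}\|\le Lt^q\le L(KR_k/\theta)^q$, so Lemma 3.2(ii) gives

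$$\lambda_kR_k^{q-1}\ge\frac\sigma L\Big(\frac\theta K\Big)^q.$$

The claim follows.

*Claim 2. For every $c>0$ there is $\beta\in(0,1)$ such that $\lambda_ke_k^{q-1}\ge c$ implies $e_{k+1}\le\beta e_k$.*

By (3.14), either $R_k\ge e_k/(2C)$ or $d_k\ge e_k/(2C)$. In the second case,

$$2R_k\ge\lambda_k\|v^k\|\ge\lambda_k\mu d_k^q\ge c\mu(2C)^{-q}e_k.$$

In both cases $R_k/e_k$ is bounded below by a positive constant independent of $k$. The last inequality in (3.14) proves the claim.

Let $c_2=\min\{c_1,\lambda_1e_1^{q-1}\}$. Suppose first that $q\le1$. For $k\ge2$ outside $J$ we have $\lambda_ke_k^{q-1}\ge\lambda_{k-1}e_{k-1}^{q-1}$. By Claim 1 and induction, $\lambda_ke_k^{q-1}\ge c_2$ for all $k\ge1$. Claim 2 shows that $e_k$ decays geometrically.

Suppose now that $q>1$. Put $\vartheta=\gamma^{-1/(q-1)}\in(0,1)$ and define

$$\hat e_1=e_1,\qquad\hat e_{k+1}=\max\{e_{k+1},\vartheta\hat e_k\}.$$

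Then $\lambda_k\hat e_k^{\,q-1}\ge c_2$ for all $k\ge1$. For $k\in J$ this follows from Claim 1. For $k\ge2$ outside $J$ it follows by induction, since

$$\lambda_k\hat e_k^{\,q-1}\ge\gamma\vartheta^{q-1}\lambda_{k-1}\hat e_{k-1}^{\,q-1}=\lambda_{k-1}\hat e_{k-1}^{\,q-1}.$$

If $e_k\le\vartheta\hat e_k$, then $\hat e_{k+1}=\vartheta\hat e_k$. Otherwise $\lambda_ke_k^{q-1}\ge c_2/\gamma$, and Claim 2 with $c=c_2/\gamma$ gives $e_{k+1}\le\beta\hat e_k$. In both cases $\hat e_{k+1}\le\max\{\vartheta,\beta\}\hat e_k$. Hence $e_k\le\hat e_k$ again decays geometrically.

Finally, $\|x^k-x^{k-1}\|\le KR_k\le KCe_k$. Summing the geometric tail shows that $\{x^k\}$ converges R-linearly, and its limit lies in $S$ by Theorem 3.5. □

## 4. Examples and comparison with earlier stepsizes

We compare Algorithm 3.1 with three rules for the iteration (1.2). The comparison is theoretical; we report no numerical experiments. Put $L_k=0$ if $x^k=x^{k-1}$, and let $1/0=+\infty$.

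**NPROX** [4]. Here $0<\eta_1<\eta_0$, $\xi_k>0$ and $\sum_k\xi_k<\infty$. One sets $\lambda_k=\eta_1/L_k$ if $\lambda_{k-1}L_k>\eta_0$, and $\lambda_k=(1+\xi_{k-1})\lambda_{k-1}$ otherwise.

**AE-GRAAL** [11]. Here $\tau>1$, $\eta>0$ and $\lambda_k=\min\{\tau\lambda_{k-1},\eta/L_k\}$.

**aGRAAL** [6]. Here $\tau=1/\rho+1/\rho^2\ge1$, $\bar\lambda>0$ and

$$\lambda_k=\min\Big\{\tau\lambda_{k-1},\ \frac{\rho^2}{4\lambda_{k-2}L_k^2},\ \bar\lambda\Big\},\qquad\lambda_{-1}:=\rho\lambda_0.$$

All three methods allow the initialization $x^0=x^1=y^0$.

### 4.1. Non-Lipschitz operators

**Theorem 4.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Fix one of the three rules, its parameters (including $\rho>1$) and $\lambda_0>0$. Let $\mathcal H=\mathbb R$ and $g=|\cdot|$. Then there are a strongly monotone $A:\mathbb R\to\mathbb R$ with*

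$$|Ax-Ax'|\le\omega(|x-x'|)+|x-x'|,\quad\forall x,x'\in\mathbb R, \tag{4.1}$$

*and a starting point $x^0=x^1=y^0$, such that the iterates converge to a point that does not solve (1.1).*

Such a problem has a unique solution and satisfies (A1)–(A3). So Algorithm 3.1 solves it from every starting point.

*Proof.* We prescribe a trajectory that stays at the kink of $g$, except for a tiny excursion every $m$ iterations. We then build $A$ so that each excursion reduces the stepsize by the required amount.

*The trajectory.* Let $T=\sup_k(1+\xi_k)$ for NPROX and $T=\tau$ otherwise. Choose $m\ge3$ with $4\rho^{-m}<1$; for NPROX require $4\rho^{-m}<\eta_1/\eta_0$. Let $\lambda_1\le\dots\le\lambda_m$ be the stepsizes that the rule produces when $L_1=\dots=L_m=0$. It produces the same stepsizes whenever these quotients are small enough. Put

$$w=(\rho T)^{-m},\qquad Y=\rho^mw\lambda_m.$$

Let $\varepsilon_n>0$, $n\ge1$, be numbers, to be fixed below, that satisfy

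$$\rho^{nm}\varepsilon_n\le2^{-n-1}Y\min\{1/\rho,\ \rho-1\}. \tag{4.2}$$

Set $x^0=x^1=y^0=\rho^{m-1}(w\lambda_m-\varepsilon_1)$. Set $x^{nm+1}=-\varepsilon_n$ for $n\ge1$, and $x^k=0$ for all other $k\ge2$. Define $y^k$ by the first formula in (1.2). For $k\ge1$,

$$\rho^ky^k=Y-\rho^m\varepsilon_1-(\rho-1)\sum_{n\ge1:\ nm<k}\rho^{nm}\varepsilon_n\in[Y/2,\,Y].$$

Let $\Lambda_n=(y^{nm}+\varepsilon_n)/w$. Then $\Lambda_1=\lambda_m$, and (4.2) gives

$$\frac Y{2w}\rho^{-nm}\le\Lambda_n\le\frac{2Y}w\rho^{-nm},\qquad y^{nm}<w\Lambda_n<\rho y^{nm}. \tag{4.3}$$

*The stepsizes.* Let $I_n=\{(n-1)m+1,\dots,nm\}$. The stepsizes on $I_1$ are already defined. For $n\ge2$, define them on $I_n$ by $\lambda_{nm}=\Lambda_n$ and by the following $m-1$ successive ratios $\lambda_k/\lambda_{k-1}$ inside $I_n$:

- for NPROX, the ratios $1+\xi_{k-1}$;
- for AE-GRAAL, the ratios $1,\tau,\dots,\tau$;
- for aGRAAL, the ratios $\lambda_{(n-1)m-1}/\lambda_{(n-1)m},\tau,\dots,\tau$, the first of which lies in $[1/\tau,1]$.

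Since $m\ge3$, in all cases and for all $n\ge1$,

$$T^{-m}\Lambda_n\le\lambda_k\le\Lambda_n\quad(k\in I_n),\qquad\lambda_{nm+1}\le\Lambda_{n+1}\le4\rho^{-m}\lambda_{nm}. \tag{4.4}$$

*The operator.* For NPROX, AE-GRAAL and aGRAAL respectively, put

$$\ell_n=\frac{\eta_1}{\lambda_{nm+1}},\qquad\ell_n=\frac\eta{\lambda_{nm+1}},\qquad\ell_n=\frac\rho{2\sqrt{\lambda_{nm-1}\lambda_{nm+1}}}.$$

By (4.3) and (4.4), $c_-\rho^{nm}\le\ell_n\le c_+\rho^{nm}$. The constants $c_\pm>0$ depend neither on $n$ nor on the choice of $\{\varepsilon_n\}$ subject to (4.2). Because $\omega(t)/t\to\infty$, we can now choose the $\varepsilon_n$ successively so small that (4.2) holds and

$$\omega(\varepsilon_1)\le1,\qquad c_+\rho^{nm}\le2^{-n-1}\frac{\omega(\varepsilon_n)}{\varepsilon_n},\qquad c_+\rho^m\varepsilon_{n+1}\le\frac{c_-\varepsilon_n}2.$$

Then $\varepsilon_{n+1}\le\varepsilon_n/2$, $\ \ell_{n+1}\varepsilon_{n+1}\le\ell_n\varepsilon_n/2$ and $\ell_n\varepsilon_n\le1$. Define

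$$A(0)=1+w,\qquad A(-\varepsilon_n)=1+w-\ell_n\varepsilon_n.$$

Let $A$ be affine on each interval $[-\varepsilon_n,-\varepsilon_{n+1}]$. On $(-\infty,-\varepsilon_1]$ and $[0,\infty)$, let it be affine with a small slope $s\in(0,1]$.

This function is continuous, and its slope on $[-\varepsilon_n,-\varepsilon_{n+1}]$ lies in $[\ell_n/2,2\ell_n]$. So it is strongly monotone. Its increment over an interval of length $h$ is at most

$$sh+\sum_{n\ge1}2\ell_n\min\{h,\varepsilon_n\}\le h+\sum_{n\ge1}2^{-n}\frac{\omega(\varepsilon_n)}{\varepsilon_n}\min\{h,\varepsilon_n\}\le h+\omega(h),$$

because $\omega$ is increasing and $\omega(t)/t$ is nonincreasing. This is (4.1).

*The rule produces the prescribed stepsizes.* Along the prescribed trajectory, $L_2=s$, $L_{nm+1}=L_{nm+2}=\ell_n$ for $n\ge1$, and all other $L_k$ vanish. For small $s$, the rule gives the prescribed values on $I_1$. At $k=nm+1$, the second part of (4.4) and the choice of $m$ show that the term containing $L_k$ is selected. By the definition of $\ell_n$, it equals $\lambda_{nm+1}$. At $k=nm+2$:

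- NPROX multiplies the stepsize by $1+\xi_{k-1}$, since $\lambda_{nm+1}\ell_n=\eta_1<\eta_0$;
- AE-GRAAL keeps the stepsize;
- aGRAAL returns $\rho^2/(4\lambda_{nm}\ell_n^2)=\lambda_{nm+1}\lambda_{nm-1}/\lambda_{nm}$.

At the remaining indices the growth factor is applied. The bound $\bar\lambda$ of aGRAAL plays no role after $I_1$, since all later stepsizes are below $\lambda_m$.

*The iteration produces the prescribed points.* Let $z_k=y^k-\lambda_k(Ax^k-1)$. The proximal step in (1.2) returns $z_k$ if $z_k<0$, and returns $0$ if $0\le z_k\le2\lambda_k$.

For $k=nm$ we have $x^k=0$, so $z_k=y^{nm}-w\Lambda_n=-\varepsilon_n$, as required. For $k\in I_n$ with $k<nm$, we have $y^k=\rho^{nm-k}y^{nm}$. By (4.3) and (4.4),

$$w\lambda_k\le w\Lambda_n<y^k\le\rho^mw\Lambda_n\le(\rho T)^mw\lambda_k=\lambda_k.$$

If $k\ge2$, then $-1\le Ax^k-1\le w$, and hence $0\le z_k\le2\lambda_k$. If $k=1$, then $Ax^1-1=w+sx^1$, and the same bounds on $z_1$ hold for small $s$. So $x^{k+1}=0$, as required.

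By induction, the method generates the prescribed sequence, and $x^k\to0$. But $A(0)+\partial g(0)=[w,2+w]$ does not contain $0$. □

### 4.2. Degenerate regression problems

Let $q>0$, let $U$ be a nonzero matrix with $n$ columns, and let $c$ lie in its range. On $\mathbb R^n$ take $g=0$ and $A=\nabla f$, where

$$f(x)=\frac1{q+1}\|Ux-c\|_{q+1}^{q+1}.$$

Then $S=\{x:Ux=c\}$. If $z$ is the projection of $x$ onto $S$, then $x-z\perp\ker U$, so

$$\langle Ax,x-z\rangle=\|U(x-z)\|_{q+1}^{q+1}\ge\mu\,d(x)^{q+1}$$

for some $\mu>0$. This gives (3.12).

The map $u\mapsto A(z+u)$ does not depend on $z\in S$. It is positively homogeneous of degree $q$, and it is Hölder continuous on the unit ball with exponent $\nu=\min\{1,q\}$. Dividing $x-z$ and $x'-z$ by $d(x)+\|x-x'\|$ brings both into that ball and gives (3.13). By Theorem 3.8, Algorithm 3.1 converges R-linearly for every $q>0$.

Bounded stepsizes cannot achieve this. Take $Ax=x^3$ on $\mathbb R$, and suppose that $\lambda_k\le\hat\lambda$ for all $k$. This holds for aGRAAL with $\hat\lambda=\bar\lambda$, and for NPROX with $\hat\lambda=\lambda_0\prod_k(1+\xi_k)$. Start from $x^0=x^1=y^0>0$ with $\hat\lambda(y^0)^2\le1/2$. By induction, $0<x^k\le y^k\le y^0$ and

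$$y^{k+1}\ge x^{k+1}\ge y^k\big(1-\hat\lambda(y^k)^2\big)\ge y^k/2.$$

If $x^k\to0$ R-linearly, then $\sum_k(y^k)^2<\infty$. The product $\prod_k(1-\hat\lambda(y^k)^2)$ is then positive, so $\inf_ky^k>0$, a contradiction.

## 5. Conclusions

With the stepsize (3.2), the iteration underlying NPROX converges weakly for every solvable monotone MVIP whose operator is uniformly continuous on bounded sets. It still needs only one operator value and one proximal step per iteration. Under (A4) it converges R-linearly, including on some non-Lipschitz and degenerate problems. The rules NPROX, aGRAAL and AE-GRAAL can fail under every concave modulus of continuity weaker than the Lipschitz one.

Unlike [4], we do not assert that the stepsizes are eventually monotone. We also leave open whether, in infinite dimensions, the iterates themselves converge weakly for every continuous monotone operator.
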